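# A Short Proof of the Consistency of MDL for Linear Regression at High Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schmidt and Makalic have argued that a class of minimum description length (MDL) criteria consistently estimates the order of a nested linear regression model as the noise variance $\tau^* \to 0$. This note proves the result by fixing the standardised noise and computing one elementary limit, with no sampling distributions, moments or separate error probabilities. The same limit shows that the original statement needs a nondegeneracy condition, which its proof uses implicitly. We prove the theorem under a weaker condition that is both necessary and sufficient, and so cover every case in which its conclusion is true. The g-MDL criterion is shown to be consistent without any such condition.**

***Index Terms*—Model Order Selection, Consistency, Minimum Description Length, Linear Regression**

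## I. Introduction

An estimator of model order is consistent at high signal-to-noise ratio if, for a fixed sample size, its probability of error vanishes along with the noise. We study this property for observations $\mathbf{y} \in \mathbb{R}^n$ that follow the linear model

$$\mathbf{y} = \boldsymbol{\mu} + \boldsymbol{\varepsilon}, \qquad \boldsymbol{\mu} = \mathbf{X}\boldsymbol{\beta}^*, \qquad \boldsymbol{\varepsilon} \sim N(\mathbf{0}, \tau^* \mathbf{I}_n), \tag{1}$$

where $\mathbf{X} = (\mathbf{x}_1, \ldots, \mathbf{x}_q)$ has $q < n$ linearly independent columns. The candidate of order $k$ uses the covariates $\mathbf{X}_k = (\mathbf{x}_1, \ldots, \mathbf{x}_k)$, and the true order $k^* \in \{1, \ldots, q\}$ is the index of the last nonzero entry of $\boldsymbol{\beta}^*$. With $\mathbf{X}$ and $\boldsymbol{\beta}^*$ held fixed, we call an estimate $\hat{k}$ consistent if

$$\mathbb{P}\{\hat{k} = k^*\} \to 1 \text{ as } \tau^* \to 0. \tag{2}$$

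Ding and Kay [1] showed that the Bayesian information criterion (BIC) fails to satisfy (2). Schmidt and Makalic [2] responded with a consistency theorem for a class of criteria that includes Rissanen's normalized maximum likelihood (NML) criterion [3], and applied it to the g-MDL criterion of Hansen and Yu [4]. Later work has treated modified forms of the BIC [5], necessary and sufficient conditions on penalty terms [6], and subset selection [7], [8]; a review may be found in [7].

The proof in [2], like the related proofs of [7, Theorem 1] and [8, Theorem 1], treats the probabilities of overfitting and underfitting separately, using the chi-squared laws of the residuals and stochastic limits of the remaining terms. The scaling of the residuals on which we rely is already present there: it appears in [2] through the ratios $\hat{\tau}_k/\tau^*$, and the resulting multiple of $\log \tau^*$ is written out in [8, eq. (45)]. Our simplification is to use one standardised noise vector for all noise levels. This standard coupling makes the problem deterministic and lets all orders be compared at once. Deterministic limits in the data are similarly used to study the "information paradox" for Bayes factors [9].

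This note has two purposes: (i) to prove the main theorem of [2] in this way, and (ii) to identify the degenerate signals for which that theorem, read literally, is false.

## II. Consistency of MDL as the noise vanishes

For $1 \le k \le q$, let $\mathbf{P}_k$ be the orthogonal projection onto the column space of $\mathbf{X}_k$, and let $\mathbf{Q}_k = \mathbf{I}_n - \mathbf{P}_k$. The residual variance and the fitted sum of squares are

$$\hat{\tau}_k = \|\mathbf{Q}_k \mathbf{y}\|^2/n, \qquad \hat{R}_k = \|\mathbf{P}_k \mathbf{y}\|^2.$$

The criteria considered in [2, Theorem 1] are

$$\begin{aligned} I(k) &= \frac{n-k}{2} \log \hat{\tau}_k + \frac{k}{2} \log \hat{R}_k + c_k \\ &= (n-k) \log \|\mathbf{Q}_k \mathbf{y}\| + k \log \|\mathbf{P}_k \mathbf{y}\| + b_k, \end{aligned} \tag{3}$$

where the $c_k$ are arbitrary real constants and $b_k = c_k - \frac{n-k}{2} \log n$. The NML criterion corresponds to

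$$b_k = -\frac{n}{2} \log n - \log \Gamma\left(\frac{n-k}{2}\right) - \log \Gamma\left(\frac{k}{2}\right). \tag{4}$$

Let $m$ be the number of leading covariates that are orthogonal to the signal, so that $\mathbf{x}_{m+1}$ is the first covariate whose inner product with $\boldsymbol{\mu}$ is nonzero. As $\boldsymbol{\mu}$ is a nonzero vector in the column space of $\mathbf{X}_{k^*}$, we have $0 \le m < k^*$. By the definitions of $m$ and $k^*$,

$$\mathbf{P}_k \boldsymbol{\mu} = \mathbf{0} \iff k \le m, \qquad \mathbf{Q}_k \boldsymbol{\mu} = \mathbf{0} \iff k \ge k^*. \tag{5}$$

No condition on $m$ is stated in [2]. However, the limit taken in [2, eq. (10)] has $\hat{R}_k$ in a denominator for each $0 < k < k^*$, and so requires $\mathbf{P}_k \boldsymbol{\mu} \ne \mathbf{0}$ for these $k$, that is, $m = 0$. The condition below holds automatically in that case, since $k^* < n$. It also holds for every signal when $k^* \le n/2$, and Section II-B shows that consistency fails whenever it is violated.

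*Theorem 1:* Let $\hat{k}$ minimise a criterion of the form (3) over $\{1, \ldots, q\}$. If $m < n - k^*$, then $\mathbb{P}\{\hat{k} = k^*\} \to 1$ as $\tau^* \to 0$.

*Proof:* Put $\sigma = \sqrt{\tau^*}$. The probability in (2) depends only on the law of $\mathbf{y}$, so we may take $\mathbf{y} = \boldsymbol{\mu} + \sigma \mathbf{z}$ with the same $\mathbf{z} \sim N(\mathbf{0}, \mathbf{I}_n)$ for every $\sigma$. Almost surely, $\mathbf{z}$ lies outside the kernels of all the $\mathbf{P}_k$ and $\mathbf{Q}_k$, as these are finitely many proper subspaces. Fix such a $\mathbf{z}$ and let $\sigma \to 0$.

Let $\mathbf{A}$ be any of these projections. If $\mathbf{A}\boldsymbol{\mu} = \mathbf{0}$, then $\|\mathbf{A}\mathbf{y}\| = \sigma \|\mathbf{A}\mathbf{z}\|$; otherwise, $\|\mathbf{A}\mathbf{y}\| \to \|\mathbf{A}\boldsymbol{\mu}\| > 0$. Thus $\log \|\mathbf{A}\mathbf{y}\| / \log \sigma$ tends to one in the first case and to zero in the second. By (3) and (5),

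$$\frac{I(k)}{\log \sigma} \to d_k = \begin{cases} k, & k \le m, \\ 0, & m < k < k^*, \\ n-k, & k \ge k^*. \end{cases} \tag{6}$$

Since $m < n - k^*$, the unique maximiser of $d_k$ is $k^*$. As $\log \sigma$ is eventually negative, $\hat{k} = k^*$ for all sufficiently small $\sigma$. Hence $\hat{k} \to k^*$ almost surely, and therefore in probability. □

Normality was used only to keep $\mathbf{z}$ out of finitely many proper subspaces. The proof therefore applies unchanged to noise $\sigma\mathbf{z}$ where $\mathbf{z}$ has any fixed density on $\mathbb{R}^n$, even one with dependent coordinates or no finite mean. Note also that (6) holds for every value of $m$; both subsections below use this.

### A. Consistency of g-MDL

The g-MDL criterion, in the form given in [2], admits an order $k \ge 1$ only if

$$\hat{F}_k = \frac{(n-k) \|\mathbf{P}_k \mathbf{y}\|^2}{k \|\mathbf{Q}_k \mathbf{y}\|^2}$$

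exceeds one, and then assigns it the description length

$$\mathrm{gMDL}(k) = \frac{n-k}{2} \log \frac{n \hat{\tau}_k}{n-k} + \frac{k}{2} \log \frac{\hat{R}_k}{k} + \log n. \tag{7}$$

An order that is not admitted is discarded in favour of the null model, for which

$$\mathrm{gMDL}(0) = \frac{n}{2} \log \frac{\|\mathbf{y}\|^2}{n} + \frac{1}{2} \log n.$$

This preliminary test removes the orders $k \le m$, so [2, Theorem 2] holds exactly as stated.

*Theorem 2:* Let $\hat{k} \in \{0, \ldots, q\}$ be the order selected by g-MDL. Whatever the value of $m$, $\mathbb{P}\{\hat{k} = k^*\} \to 1$ as $\tau^* \to 0$.

*Proof:* Fix $\mathbf{z}$ as in the proof of Theorem 1. Since $\mathbf{y} \to \boldsymbol{\mu} \ne \mathbf{0}$, (5) gives $\hat{F}_{k^*} \to \infty$, and $\hat{F}_k \to 0$ for $1 \le k \le m$. For small $\sigma$, the order $k^*$ is therefore admitted and the orders $1, \ldots, m$ are not.

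The expression (7) has the form (3), so (6) applies to it, while $\mathrm{gMDL}(0)/\log \sigma \to 0$. Each remaining competitor of $k^*$ thus has a limit smaller than $d_{k^*} = n - k^*$. It follows that, almost surely, $\hat{k} = k^*$ for all sufficiently small $\sigma$. □

### B. Necessity of the condition

A small example shows that Theorem 1 needs some condition. Take $n = 4$, $q = 3$ and

$$\mathbf{x}_1 = (1,0,0,0)', \quad \mathbf{x}_2 = (0,1,0,0)', \quad \mathbf{x}_3 = (-1,-1,1,0)',$$

with $\boldsymbol{\beta}^* = (1,1,1)'$. Then $k^* = 3$, $\boldsymbol{\mu} = (0,0,1,0)'$ and $m = 2$. By (6), $(d_1, d_2, d_3) = (1,2,1)$, so every criterion of the form (3) selects order two with probability tending to one. The next theorem shows that the condition $m < n - k^*$ cannot be relaxed for any design or any choice of constants.

*Theorem 3:* Under the model (1), let $\hat{k}$ minimise a criterion of the form (3) over $\{1, \ldots, q\}$. As $\tau^* \to 0$, the probability $\mathbb{P}\{\hat{k} = k^*\}$ tends to zero if $m > n - k^*$, and to a limit strictly between zero and one if $m = n - k^*$.

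*Proof:* In both cases $m \ge 1$, so $m$ is a candidate order. Fix $\mathbf{z}$ as before. If $m > n - k^*$, the unique maximiser of $d_k$ is $m$, and so $\hat{k} = m \ne k^*$ for all small $\sigma$.

If $m = n - k^*$, the maximisers are $m$ and $k^*$, so $\hat{k} \in \{m, k^*\}$ for all small $\sigma$. By (3) and (5),

$$I(m) - I(k^*) = m \log \frac{\|\mathbf{P}_m \mathbf{z}\|}{\|\mathbf{Q}_{k^*} \mathbf{z}\|} + k^* \log \frac{\|\mathbf{Q}_m \mathbf{y}\|}{\|\mathbf{P}_{k^*} \mathbf{y}\|} + b_m - b_{k^*}.$$

The second term tends to zero because $\mathbf{Q}_m \boldsymbol{\mu} = \mathbf{P}_{k^*} \boldsymbol{\mu} = \boldsymbol{\mu}$. The projections $\mathbf{P}_m$ and $\mathbf{Q}_{k^*}$ have orthogonal ranges, both of dimension $m$, so $U = \|\mathbf{P}_m \mathbf{z}\|^2$ and $V = \|\mathbf{Q}_{k^*} \mathbf{z}\|^2$ are independent $\chi^2_m$ variables. In particular, $\log(U/V)$ has a positive density on $\mathbb{R}$, and the limit of $I(m) - I(k^*)$ is almost surely nonzero. Bounded convergence gives

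$$\mathbb{P}\{\hat{k} = k^*\} \to \mathbb{P}\left\{ \frac{m}{2} \log \frac{U}{V} > b_{k^*} - b_m \right\}, \tag{8}$$

which lies strictly between zero and one. □

For the NML criterion, (4) is unchanged when $k$ is replaced by $n - k$, so the limit (8) is exactly $1/2$. This reflects a symmetry familiar from MDL denoising (cf. [3], [10]): the criterion gives a subspace and its orthogonal complement the same score.
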